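# A SHARP ENTROPY LAW FOR LINEAR MODE CONNECTIVITY OF RE-BASIN IN DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Re-basin permutes the neurons of one network so that the segment joining it to another network has a small barrier. An earlier analysis bounds this barrier by a polynomial in the widths times an exponential of the largest layerwise neuron entropy. The strongest published guarantee we know for deep random networks needs widths that form a tower of exponentials. In this paper, we determine the optimal barrier up to a factor $n^{o(1)}$ for random ReLU networks of width $n$ with any fixed number of hidden layers, at least two. The first layer is Gaussian and may be highly anisotropic, subject to a spectral condition. Later layers may be pruned at random. We prove that the barrier is $\Delta^{3/2}n^{o(1)}$, where $\Delta$ is the resolution at which a first-layer neuron has entropy $\log n$. The lower bound holds against all permutations of all layers. Three consequences follow. i) For standard initialization in input dimension $d\ge4$, the width required for barrier $\varepsilon$ is $\varepsilon^{-2d/3+o(1)}$. ii) At fixed weight scale, the constant multiplying the entropy is exactly $3/2$. iii) The entropies of later layers do not affect the exponent.

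## 1 INTRODUCTION

Two networks have linear mode connectivity (LMC) when interpolating their parameters creates almost no barrier. Independent networks often come close to LMC once their neurons are suitably reordered (Entezari et al., 2021; Ainsworth et al., 2022). This operation is called re-basin.

The paper *Unveiling Linear Mode Connectivity of Re-basin from Neuron Distribution Perspective* (Anonymous) proposes that entropy governs the success of re-basin. Its Theorem 3.3 bounds the interpolation error at a given input by
$$\tilde O\Big(\mathrm{poly}(n_1,\dots,n_{L-1})\max_\ell e^{c\tilde H(\rho_\ell)}\Big),\tag{1}$$
where $\tilde H(\rho_\ell)$ is the entropy per coordinate of a neuron in layer $\ell$. Ferbach et al. (2024) prove that deep Gaussian networks reach barrier $\varepsilon$ at widths growing like $m_\ell\approx\varepsilon^{-m_{\ell-1}}$. Both arguments pair nearby neurons, and they leave three questions open:

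1. How small is the barrier of a deep network under the best permutation?
2. What is its exact dependence on entropy?
3. Which layers' entropies matter?

**Our Result (informal):** *Quantize a first-layer neuron at the resolution $\Delta$ for which its entropy equals the logarithm of the width. The optimal barrier is then about $\Delta^{3/2}$.*

Our contributions are the following.

1. We construct a permutation that attains this barrier on the whole input ball. It moves only the last hidden layer, and it makes errors cancel instead of pairing nearby neurons.
2. We prove a matching lower bound on the network output for all layerwise permutations.
3. We derive the sharp width exponent at initialization and the effect of two kinds of pruning.

## 2 BACKGROUND

### 2.1 Definitions

Let $\sigma(v)=\max(v,0)$ and $f_\theta(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$. The input lies in $\mathbb R^d$, the output is scalar, and every hidden layer has width $n$.

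**Definition 2.1 (Neuron distribution entropy, after Anonymous).** *Let $\rho_\ell$ be the law of a row of $W_\ell$. Then $H_\Delta(\rho_\ell)$ is the Shannon entropy of the cell containing that row in the grid of mesh $\Delta$. We write $\tilde H(\rho_\ell)$ for the differential entropy divided by the dimension.*

**Assumption 2.2.** *Fix $L\ge3$, $d\ge4$ and $\kappa_0\ge1$. The networks $\theta,\theta'$ are i.i.d. and have independent layers.*

- *The rows of $W_1$ are i.i.d. $N(0,\Sigma)$. The eigenvalues $s_i^2$ of $\Sigma$ satisfy $1\ge s_1\ge\dots\ge s_d\ge0$ and $s_{d_1}\ge1/\kappa_0$, where $d_1=\lceil(d+3)/2\rceil$.*
- *For $\ell\ge2$, the entries of $W_\ell$ are i.i.d. copies of $\sqrt{2/n}\,\omega\gamma$. Here $\gamma\sim N(0,1)$ is independent of the scale $\omega\in[0,\kappa_0]$, and $\mathbb E\omega^2=1$.*

*The matrix $\Sigma$ may depend on $n$. The law of $\omega$ may depend on $n$ and $\ell$.*

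### 2.2 Preliminary of Re-basin

A tuple of permutation matrices $\Pi=(P_1,\dots,P_{L-1})$ acts by $W_\ell\mapsto P_\ell W_\ell P_{\ell-1}^T$, with $P_0=I$ and $P_L=1$. This action preserves the network function. We study the error bounded in (1), made uniform in the input.

**Definition 2.3 (Optimal barrier).**
$$B^*=\min_\Pi\ \sup_{\alpha\in[0,1],\ |x|\le1}\big|f_{\alpha\theta+(1-\alpha)\Pi(\theta')}(x)-\alpha f_\theta(x)-(1-\alpha)f_{\theta'}(x)\big|.$$

Suppose the loss is convex and 1-Lipschitz in the prediction. Then, on every dataset in the unit ball, the loss along the optimal segment exceeds its chord by at most $B^*$. Multiplying a layer or the input radius by a positive number multiplies $B^*$ by that number, so our choice of scale loses nothing.

## 3 THEORETICAL RESULTS

We first relate the barrier to a count of cells in the first-layer distribution, and then relate that count to entropy. Assumption 2.2 is in force throughout. Define
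$$\mathcal N(r)=\prod_{i=1}^d\max(1,s_i/r),\qquad\text{and let }\Delta_*\text{ solve }\mathcal N(\Delta_*)=n.$$

**Theorem 3.1 (Re-basin by Cancellation).** *For every $\epsilon>0$, with probability tending to one, $B^*\le n^{\epsilon}\Delta_*^{3/2}$. A product of disjoint transpositions in the last hidden layer attains this bound.*

The proof, in Appendix B, splits the last hidden layer into blocks of decreasing size. Slightly biased random swaps in each block cancel the fluctuation left by the preceding block.

**Theorem 3.2 (A Lower Bound for Every Re-basin).** *For every $\epsilon>0$, with probability tending to one, $B^*\ge n^{-\epsilon}\Delta_*^{3/2}$.*

The difficulty is that there are $(n!)^{L-1}$ permutations to exclude. Appendix C finds arbitrarily many regions on which each last-layer neuron has independent randomness. With enough regions, a fixed permutation succeeds with a probability small enough for a union bound.

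**Lemma 3.3 (Relation between Cell Count and Entropy).** *Uniformly in $\Sigma$ and $\Delta>0$, we have $H_\Delta(\rho_1)=\log\mathcal N(\Delta)+O_d(1)$.*

The proof is in Appendix A.1. If $H_{\Delta_n}(\rho_1)=\log n+O(1)$, the lemma gives $\mathcal N(\Delta_n)\asymp n$, and hence $\Delta_n\asymp\Delta_*$. The three statements together yield our main theorem.

**Theorem 3.4 (Entropy Law for Linear Mode Connectivity).** *Let $\Delta_n$ satisfy $H_{\Delta_n}(\rho_1)=\log n+O(1)$. For every $\epsilon>0$,*
$$\mathbb P\Big(n^{-\epsilon}\Delta_n^{3/2}\le B^*\le n^{\epsilon}\Delta_n^{3/2}\Big)\longrightarrow1\qquad(n\to\infty).$$

## 4 ANALYSIS IN PRACTICE

We apply Theorem 3.4 in three scenarios. All $o(1)$ terms are in probability.

### 4.1 Entropy and Width at Initialization

If $s_d\ge\Delta_*$, then $\Delta_*^d=n^{-1}\prod_is_i$, and therefore
$$B^*=e^{\frac32\tilde H(\rho_1)}\,n^{-\frac3{2d}+o(1)}.\tag{2}$$
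Compared with (1), the polynomial has become an exact decaying power, only the first layer appears, and the estimate is two-sided. The entropy factor is not absorbed by $n^{o(1)}$. For example, when $d\ge5$ we may take $s_d=n^{-a}$ with $0\le a\le1/(d-1)$ and all other $s_i=1$.

For Gaussian He initialization (He et al., 2015), formula (2) gives $B^*=n^{-3/(2d)+o(1)}$. The width required for barrier $\varepsilon$ is thus $\varepsilon^{-2d/3+o(1)}$ at every fixed depth $L\ge3$.

### 4.2 Entropy and Pruning

Start from He initialization. Removing the same $k\le(d-3)/2$ input coordinates from both networks improves the exponent to $3/(2(d-k))$. Independently deleting later weights with a fixed probability $p<1$ corresponds, after rescaling, to $\omega\in\{0,(1-p)^{-1/2}\}$. This leaves the exponent unchanged.

Entropy must be measured at finite resolution. Take $d\ge5$, $s_d=e^{-n}$ and all other $s_i=1$. Let $\omega$ be uniform on $\{e^{-n},(2-e^{-2n})^{1/2}\}$. Every layer then has a smooth density with $\tilde H(\rho_\ell)\le-cn$, yet $B^*=n^{-3/(2(d-1))+o(1)}$. So no bound of the form (1) with differential entropies holds for $B^*$ uniformly over our class.

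### 4.3 First Layers with Few Large Directions

Some spectral condition is necessary. Take $s_1=1$ and $s_2=\dots=s_d=n^{-a}$ with $0<a<1$. After whitening the first layer, the input set contains a ball of radius $n^{-a}$. The isotropic case then gives $B^*\ge n^{-a-3/(2d)-o(1)}$. This is polynomially larger than $\Delta_*^{3/2}=n^{-3a(d-1)/(2d)-3/(2d)}$.

## 5 RELATED WORK

**Linear mode connectivity.** Entezari et al. (2021) obtain the rate $\tilde O(n^{-1/(2d+4)})$ for one hidden layer at initialization. The entropy viewpoint and the use of discretized entropy come from Anonymous. Ferbach et al. (2024) give the closest result for deep networks. Their lower bound concerns the matching of preactivations, so it does not exclude cancellation in the output. Zhan et al. (2025) prove a dimension-free rate in a two-layer teacher–student model. Bürgin et al. (2026) prove a $3/2$-power upper bound on the chord deviation of one ReLU layer whose neurons stay near fixed centers.

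**Approximation by ReLU features.** The exponent $3/(2d)$ is familiar from the approximation of zonoids and shallow networks (Matoušek, 1996; Bach, 2017; Siegel, 2023). That literature motivated our use of cancellation. Here the weights are given and only their pairing can change. We also use the arc-cosine kernel and its expansion (Cho & Saul, 2009; Daniely et al., 2016).

**Anti-concentration.** Lemma B.1 adapts the idea of local nondeterminism for Gaussian processes (Berman, 1973). Lemma C.3 uses Esseen's characteristic-function method with a Gaussian weight; see Friedland et al. (2014).

## 6 DISCUSSION AND FUTURE WORK

We have determined the optimal re-basin barrier of deep random ReLU networks, up to subpolynomial factors, from one entropy of the first layer. The result does not cover all the densities and Lipschitz activations considered by Anonymous, and it makes no claim about trained networks. Depth and input dimension are fixed. The lower bound concerns outputs, so the barrier of a particular loss can be smaller. Removing the factor $n^{o(1)}$ and finding the law without the spectral condition remain open.

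## REFERENCES

- S. Ainsworth, J. Hayase, S. Srinivasa. Git re-basin: Merging models modulo permutation symmetries. arXiv:2209.04836, 2022.
- Anonymous. Unveiling linear mode connectivity of re-basin from neuron distribution perspective. Manuscript under double-blind review.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- S. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 1973.
- V. Bürgin, D. Herbst, Y.-W. E. Lin, S. Jegelka. Beyond structural symmetries: Linear mode connectivity via neuron identifiability. arXiv:2606.04754, 2026.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. arXiv:2110.06296, 2021.
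- D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.
- O. Friedland, O. Giladi, O. Guédon. Small ball estimates for quasi-norms. arXiv:1410.0780, 2014.
- K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. *ICCV*, 2015.
- J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
- J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- K. Zhan, P. Li, L. Wu. Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001, 2025.

# APPENDIX

- Appendix A: reductions and common estimates.
- Appendix B: proof of Theorem 3.1.
- Appendix C: proof of Theorem 3.2.

Fix $0<\eta<1/(20d^2)$ and take $n$ large. Constants $c,C$ may depend on fixed parameters, but not on $n$, $\Sigma$ or the laws of $\omega$. The notation $\tilde O$ also hides powers of $\log n$.

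A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. Our random functions have polynomial Lipschitz constants w.o.p., so nets of polynomial size make pointwise w.o.p. estimates uniform.

## A REDUCTIONS AND COMMON ESTIMATES

### A.1 Proof of Lemma 3.3

Rotating the grid changes the entropy by $O_d(1)$, because a cell of either grid meets $O_d(1)$ cells of the other. In the eigenbasis of $\Sigma$, the coordinates are independent. It therefore suffices to show that $\lfloor a\gamma\rfloor$ has entropy $\log\max(1,a)+O(1)$. Its atoms have mass at most $1/\max(1,a)$, which gives the lower bound. Its mean absolute value is at most $a+1$, so comparison with a two-sided geometric law gives the upper bound. ∎

### A.2 Reductions

Whiten the first layer. The input ball becomes an ellipsoid comparable to the box $\mathcal B=\prod_i[-s_i,s_i]$. By homogeneity, we may use this box and set $s_1=\dots=s_{d_1}=1$. This changes $B^*$ and $\Delta:=\Delta_*$ by constant factors. Since $d_1\ge4$,
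$$n^{-1/4}\le\Delta\le n^{-1/d},\qquad (r'/r)^4\le\frac{\mathcal N(r)}{\mathcal N(r')}\le(r'/r)^d\quad(r\le r'\le1).\tag{3}$$

Write $z=(t,x)$ and consider the network $\cos t\,\theta+\sin t\,\Pi(\theta')$. With all weights normalized to unit variance, it is given by
$$u^0=x,\qquad g_j^\ell=(\cos t\,w_j^\ell+\sin t\,w_j'^\ell)\cdot u^{\ell-1},\qquad u^\ell=\sqrt{2/n}\,\sigma(g^\ell),$$
$$F=(\cos t\,a+\sin t\,a')\cdot u^{L-1}.$$
For fixed $\Pi$, its law does not depend on $\Pi$. Put $(\beta_0,\beta_1)=(\cos t+\sin t)^{L-1}(\cos t,\sin t)$ and
$$\mathcal DF(t,x)=F(t,x)-\beta_0(t)F(0,x)-\beta_1(t)F(\pi/2,x).$$
The substitution $\alpha=\cos t/(\cos t+\sin t)$ shows that $B^*\asymp\min_\Pi\|\mathcal DF\|_{\mathcal B}$. Here $\|\cdot\|_{\mathcal B}$ is the supremum over $[0,\pi/2]\times\mathcal B$. Functions defined for unit $x$ are extended by positive homogeneity.

W.o.p. all normalized weight matrices have operator norm at most $C\sqrt n$. For every $\Pi$, the hidden-layer maps $u^\ell$ and $g^\ell/\sqrt n$ are then bounded by $C$ and $C$-Lipschitz on
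$$\mathcal Z=\mathbb R\times\{1/2\le|x|\le2\sqrt d\}.$$
Whenever we condition on lower layers, we assume these bounds for them.

### A.3 Regularity and Kernels

Call a neuron *regular* if its preactivation satisfies, on $\mathcal Z$,
$$|g(z)|\le\log n,\qquad|g(z)-g(z')|\le(|z-z'|+1/n)\log n.\tag{4}$$

**Lemma A.1.** *W.o.p., all neurons are regular when $\Pi$ is the identity, and for every $\Pi$ at most $n/\sqrt{\log n}$ neurons per layer are irregular.*

**Proof.** Fix $\Pi$ and the lower layers. The neurons are independent. By sub-Gaussian tails and a net, each violates (4) with probability at most $e^{-c\log^2n}$. More than $n/\sqrt{\log n}$ violations have probability at most $2^ne^{-cn\log^{3/2}n}$. This remains negligible after multiplication by $(n!)^{L-1}$. ∎

For standard Gaussians $g,g'$ with correlation $q$, the arc-cosine formula is
$$\kappa(q):=2\mathbb E\sigma(g)\sigma(g')=\frac{\sqrt{1-q^2}+(\pi-\arccos q)q}{\pi}=\sum_{j\ge0}c_jq^j.$$
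Here $c_j\ge0$, $\sum c_j=1$, and $c_j\asymp j^{-5/2}$ for even $j\ge2$. The function $\kappa$ is nonnegative and 1-Lipschitz, and $q\le\kappa(q)\le(1+q)/2$. For unit $x,x'$, define the positive semidefinite kernels
$$k_0=\langle x,x'\rangle,\qquad q_\ell=\cos(t-t')\,k_{\ell-1},\qquad k_\ell=\kappa(q_\ell).$$

A scale vector $\omega\in\mathbb R^n$ is *balanced* for $u^\ell$ if, uniformly over unit inputs and all $t,t'$,
$$\langle\omega\odot u^\ell(z),\omega\odot u^\ell(z')\rangle=k_\ell(z,z')+\tilde O(n^{-1/2}).$$
A Hilbert-space-valued map $G$ is *tame* if $\|G\|\le C$ and each $z$ admits a linear map $J_z$ with $\|J_z\|\le C$ and
$$\|G(z')-G(z)-J_z(z'-z)\|=\tilde O(r^{3/2})\qquad(|z'-z|\le r,\ n^{-1/2}\le r\le1).$$

**Lemma A.2.** *Let $\Pi$ be the identity. W.o.p. the following hold in every hidden layer.*

*(a) A fresh scale vector is balanced for $u^\ell$ w.o.p.*

*(b) For all $z\in\mathcal Z$ and $r\ge n^{-1/2}$, at most $Crn$ neurons have $|g_j^\ell(z)|\le r$.*

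*(c) The map $u^\ell$ is tame.*

**Proof.** Induct on $\ell$. Given balanced scales, $g_j^\ell$ is a Gaussian field with covariance $q_\ell+\tilde O(n^{-1/2})$ on unit inputs. For $\ell=1$ this is exact. Chernoff's bound, a net and (4) give (b).

Since $\kappa$ is Lipschitz, Bernstein's inequality gives $\langle u^\ell(z),u^\ell(z')\rangle=k_\ell+\tilde O(n^{-1/2})$. Each product $u_j^\ell(z)u_j^\ell(z')$ is $\tilde O(1/n)$ by (4). Hoeffding's inequality for the variables $\omega_j^2$ now gives (a).

For (c), the map $g^\ell/\sqrt n$ is a bounded linear image of the tame map $(\cos t\,u^{\ell-1},\sin t\,u^{\ell-1})$. Also,
$$|\sigma(v')-\sigma(v)-\mathbf 1_{v>0}(v'-v)|\le|v'-v|\,\mathbf 1_{|v|\le|v'-v|}.\tag{5}$$
Take $v=g_j^\ell(z)$ and $v'=g_j^\ell(z')$. By (4) and (b), the right side has mean square $\tilde O(r^3)$ over $j$. ∎

## B PROOF OF THEOREM 3.1

Leave layers $1,\dots,L-2$ unpermuted and condition on them, assuming Lemmas A.1 and A.2 for these layers. Write $u=u^{L-2}$, $k=k_{L-2}$, $q=q_{L-1}$ and $\bar q=q_{L-2}$. Set
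$$Z=[0,\pi/2]\times S^{d-1},\qquad Z_1=[-\pi/5,7\pi/10]\times S^{d-1}.$$

On $Z_1$ we have $1-q_\ell^2\ge\sin^2(t-t')\ge c|t-t'|^2$. The bounds on $\kappa$ then give, by induction, $1-q_\ell^2\asymp|z-z'|^2$ for $\ell\ge2$. The function $\mathsf d=(1-\bar q^2)^{1/2}$ is a pseudometric, because $\bar q^2$ is a correlation kernel. It satisfies $\mathsf d(z,z')\ge c\min_\pm|z-(t',\pm x')|$, including when $L=3$.

### B.1 A Volume Estimate

Let $\mathcal Y=\{z\in Z_1:|x_i|\le\varsigma_i\text{ for all }i\}$, where $\varsigma_i\in(0,1]$ and $\varsigma_i=1$ for $i\le d_1$. Put $v=\prod_i\varsigma_i$. Using the charts $\{|x_j|\ge d^{-1/2}\}$ of the sphere, a $\mathsf d$-ball of radius $D\le1$ meets $\mathcal Y$ in volume at most
$$C\prod_i\min(D,\varsigma_i)\le C\min\big(D^d,\,vD^{(d+3)/2}\big)\le C\sqrt v\,D^{3(d+1)/4}.\tag{6}$$
For a signed measure $\mu$, write $Q(\mu)=\iint q\,d\mu\,d\mu$. Its square root is a seminorm. Let $[y]$ denote a unit mass at $y$.

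**Lemma B.1.** *Fix $p\ge2$ and let $1/n\le\delta\le n^{-\eta/2}$. The tuples $(\vartheta_j,y_j)_{j\le p}$ with $1\le|\vartheta_j|\le2$, $y_j\in\mathcal Y$ and $Q(\sum_j\vartheta_j[y_j])\le\delta^2$ have volume $\tilde O((v\delta^{d+1})^{p/2})$.*

**Proof.** *A local inequality.* Let $\mu=\vartheta[y]-\vartheta'[y']+\mu'$, with $1\le|\vartheta|\le2$ and $|\vartheta'|\le2$. Suppose $\mu'$ has total variation at most $4p$ and lies at $\mathsf d$-distance at least $R$ from $y$ and $y'$, where $R\le1$. Put $J=\lceil R^{-2}\log^2n\rceil$.

Every term of $q=\sum_jc_j\cos(t-t')\bar q^j$ is positive semidefinite. Keep only the even $j\in[2J,4J]$. In those terms, the interaction of $\mu'$ with $y,y'$ is $O(e^{-\log^2n})$. Therefore
$$Q(\mu)\ge cJ^{-3/2}\Big[(|\vartheta|-|\vartheta'|)^2+|\vartheta'|\min\big(1,J\mathsf d(y,y')^2\big)\Big]-Ce^{-\log^2n}.$$
If $R\ge R_0:=\delta^{2/3}\log^2n$, then $J^{3/2}\delta^2=o(1)$. In that case $Q(\mu)\le4\delta^2$ implies
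$$|\vartheta'|\ge\tfrac12,\qquad\big||\vartheta|-|\vartheta'|\big|=\tilde O(\delta R^{-3/2}),\qquad\mathsf d(y,y')=\tilde O(\delta R^{-1/2}).\tag{7}$$

*Clusters.* Start with every $y_j$ as an anchor and $D=R_0$. Whenever two anchors are within $10D$, discard one and replace $D$ by $11D$. At the end $D\le11^pR_0$, the anchors are $10D$-separated, and every point is within $D$ of one anchor.

No cluster is a singleton, by (7) with $\vartheta'=0$. Choose a second point in each cluster and call it the follower. There are boundedly many combinatorial types, so fix one, with $m$ clusters.

*Counting.* Fix all variables except those of the followers. Let $R_i$ be the distance from anchor $i$ to the later anchors, with $R_m=1$. Suppose two admissible tuples agree in followers $1,\dots,i-1$. Their difference has $Q\le4\delta^2$, and (7) applies to follower $i$ with $R=R_i/2$. Given the earlier followers, that follower and its coefficient thus range over volume $\tilde O(\delta^{d+1}R_i^{-(d+3)/2})$.

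By (6), each of the $p-2m$ points that is neither an anchor nor a follower ranges over volume $\tilde O((v\delta^{d+1})^{1/2})$. Finally, integrate the anchors in the order $1,\dots,m$. By (6) and dyadic summation, each integral of $R_i^{-(d+3)/2}$ is $O(v\log n)$. Multiplying these bounds proves the lemma. ∎

### B.2 Representing an Error by a Bias

Extend any continuous $S$ on $Z$ that vanishes at $t=0,\pi/2$ to $\mathbb R\times S^{d-1}$ by odd reflections. Let $A_r$ average with a kernel proportional to $\chi(|z-z'|^2/r^2)$, where $\chi\ge0$ is a fixed smooth bump supported in $[-1,1]$ with $\chi(0)>0$. These operators preserve oddness. They commute, since Fourier modes in $t$ and spherical harmonics in $x$ diagonalize them. Define
$$\|S\|_R=\|S\|_\infty+\max_{r\in[R,1]\text{ dyadic}}r^{-3/2}\|S-A_rS\|_\infty.$$

Let $w=\omega\odot\gamma$ and $w'=\omega'\odot\gamma'$ be fresh rows of layer $L-1$. We regard the scales as part of each row's data. Put $g(z)=(\cos t\,w+\sin t\,w')\cdot u(z)$.

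**Lemma B.2.** *Let $R\in[n^{-1/4+2\eta},1]$ be dyadic and let $\|S\|_R\le1$. There is a real function $\psi(w,w')$ with $\mathbb E[\psi\mid w]=\mathbb E[\psi\mid w']=0$ such that, for every fixed $p$,*
$$\|\psi\|_{L^p}=\tilde O\big(n^{d\eta}\mathcal N(R)^{1/2}\big),\qquad\big\|(\cos t+\sin t)\mathbb E[\psi\,\sigma(g)]-S\big\|_{\mathcal B}=\tilde O(R^{3/2}).$$

**Proof.** Set $\psi=0$ unless both scale vectors are balanced. This causes a negligible error. Condition on balanced scales, and put $U=\omega\odot u$ and $U'=\omega'\odot u$.

*Step 1: dyadic pieces.* Write $A_RS=\sum_rT_r$, where $T_1=A_1S$ and, for dyadic $R\le r<1$,
$$T_r=(A_r-A_{2r})S=A_r(I-A_{2r})S-A_{2r}(I-A_r)S.$$
Then $\|\nabla^jT_r\|_\infty\le C_jr^{3/2-j}$, and $T_r$ vanishes at $t=0,\pi/2$. Since $\|S-A_RS\|_\infty\le R^{3/2}$, it suffices to represent each of these $O(\log n)$ pieces. Fix $r$ and put $h=rn^{-\eta}$, so that $n^{-1/2}h^{-2}\le n^{-2\eta}$.

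*Step 2: localized responses.* For $y\in Z_1$ with first coordinate $t_y$, let
$$\psi_{y,\lambda}=\big(\gamma\cdot U(y)-i\lambda\cos t_y|U(y)|^2\big)\big(\gamma'\cdot U'(y)-i\lambda\sin t_y|U'(y)|^2\big)e^{i\lambda g(y)}.$$
It has mean zero in $\gamma$ and in $\gamma'$ separately. Integrate by parts once in each Gaussian vector, using that $\sigma''$ is the unit mass at zero. This gives
$$\mathbb E[\psi_{y,\lambda}\sigma(g(z))]=\cos t\sin t\,\langle U(z),U(y)\rangle\langle U'(z),U'(y)\rangle\,\frac{e^{-\lambda^2\operatorname{Var}(g(y)\mid g(z))/2}}{\sqrt{2\pi\operatorname{Var}g(z)}}.$$
The conditional variance is $1-q(z,y)^2+\tilde O(n^{-1/2})$. Let $\operatorname{avg}_\lambda$ denote the average over $[1/h,2/h]$, and define
$$\Phi(z,y)=\frac{k(z,y)^2}{z_h\sqrt{2\pi}}\operatorname{avg}_\lambda e^{-\lambda^2(1-q(z,y)^2)/2}\,\mathbf 1_{|z-y|\le h\log n}.$$
The constant $z_h\asymp h^d$ is chosen so that $\int\Phi(z,y)\,dy=1$. For $z\in Z$, up to a negligible additive error,
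$$z_h^{-1}\operatorname{avg}_\lambda\mathbb E[\psi_{y,\lambda}\sigma(g(z))]=\cos t\sin t\,\Phi(z,y)\big(1+\tilde O(n^{-1/2}h^{-2})\big).\tag{8}$$

*Step 3: approximate inversion.* Put $\zeta(t)=(\cos t+\sin t)\cos t\sin t$. Let $G$ be $T_r/\zeta$ times a smooth cutoff that equals one on $[0,\pi/2]$ and is supported in $(-\pi/8,5\pi/8)$. The only zeros of $\zeta$ there are the simple zeros at $0$ and $\pi/2$. Hence $\|\nabla^jG\|_\infty\le C_jr^{-j}$ and
$$|G(z)|\le\frac{Cr^{3/2}}{r+|\cos t\sin t|}.\tag{9}$$

The operator $\Phi$ commutes with $\partial_t$ and with the generators of rotations, and it averages over distance $h\log n$. Thus $\|(I-\Phi)^JG\|_\infty\le C_J(h\log n/r)^J\le1/n$ for $J=\lceil2/\eta\rceil$. The function $b=\sum_{j<J}(I-\Phi)^jG$ is supported in $Z_1$, obeys (9), and satisfies $\|\Phi b-G\|_\infty\le1/n$.

Define $\mathcal Y$ using $\varsigma_i=\min(1,s_i(r/R)^{3/2}+r)$, and set
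$$\psi_r=\operatorname{Re}\ z_h^{-1}\int_{\mathcal Y}b(y)\operatorname{avg}_\lambda\psi_{y,\lambda}\,dy.$$
By (8) and (9), the response $(\cos t+\sin t)\mathbb E[\psi_r\sigma(g)]$ is $O(r^{3/2})$ on $Z$. Consider a point $\varrho x\in\mathcal B$ with $|x|=1$.

- If $\varrho\le(R/r)^{3/2}$, both the response and $T_r$ are $O(R^{3/2})$ at $\varrho x$.
- Otherwise $|x_i|\le s_i(r/R)^{3/2}$, so $\mathcal Y$ contains the support of $\Phi(z,\cdot)$. By (8), the response differs from $T_r$ by $\tilde O(r^{3/2}n^{-1/2}h^{-2}+1/n)=\tilde O(R^{3/2})$.

*Step 4: moments.* Let $p$ be even, and note that $\overline{\psi_{y,\lambda}}=\psi_{y,-\lambda}$. For a standard Gaussian vector $N$ and a polynomial $P$, we have $\mathbb E[P(N)e^{i\xi\cdot N}]=e^{-|\xi|^2/2}\mathbb EP(N+i\xi)$. For $\lambda_j=\vartheta_j/h$ with $1\le|\vartheta_j|\le2$, it follows that
$$\Big|\mathbb E\prod_{j\le p}\psi_{y_j,\lambda_j}\Big|\le Ce^{-V/4}\prod_{j\le p}h^{-2}\big(h+|\cos t_{y_j}\sin t_{y_j}|\big),$$
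where $V=\operatorname{Var}\sum_j\lambda_jg(y_j)=h^{-2}Q(\sum_j\vartheta_j[y_j])+o(1)$.

Apply (9) to $b$, and use Lemma B.1 with $\delta=h\log n$. Tuples with $Q>\delta^2$ contribute negligibly. We obtain
$$\|\psi_r\|_{L^p}=\tilde O\big(r^{3/2}h^{-2-d}(vh^{d+1})^{1/2}\big)=\tilde O\big(n^{(d+3)\eta/2}(vr^{-d})^{1/2}\big).$$
Finally, $vr^{-d}\le C\mathcal N(R)(r/R)^{(d-3d_1)/2}\le C\mathcal N(R)$. Take $\psi=\sum_r\psi_r$. ∎

### B.3 Construction of the Permutation

Pairing last-layer neuron $i$ of $\theta$ with neuron $j$ of $\theta'$ contributes $\sqrt{2/n}\,\mathcal D\Gamma_{ij}$ to $\mathcal DF$, where
$$\Gamma_{ij}(z)=(\cos t\,a_i+\sin t\,a_j')\,\sigma\big((\cos t\,w_i+\sin t\,w_j')\cdot u(z)\big).$$

*Fluctuations.* The function $\Gamma_{ij}$ is centered. It is tame as a map into $L^2(\mathbb P)$, by the proof of Lemma A.2(c) with probability in place of the fraction of neurons. Hence $\mathcal D\Gamma_{ij}$ is tame.

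At $t=0,\pi/2$, the constant term and the $x$-derivative in the expansion of $\mathcal D\Gamma_{ij}$ cancel. Its odd extension is therefore within $\tilde O(r^{3/2})$ of a bounded affine map on every $r$-ball. Since $A_r$ reproduces such maps up to $O(r^2)$,
$$\mathbb E\big|(I-A_r)\mathcal D\Gamma_{ij}(z)\big|^2=\tilde O(r^3)\qquad(r\ge n^{-1/2}).$$

Consider a sum $S$ of $N\le n$ independent terms, each a random selection from boundedly many functions $\mathcal D\Gamma_{ij}$, minus its mean. These terms have sub-exponential tails. Truncation and Bernstein's inequality give, w.o.p.,
$$\|S\|_{N^{-1/3}}=\tilde O(\sqrt N).\tag{10}$$

*Blocks.* Put $N_b=\lceil n^{1-b\eta}\rceil$, and let $K$ be the first index with $N_K\le n\Delta^3$. Then $K\le1/\eta$ by (3). For $1\le b\le K$, reserve a block of $N_b$ disjoint pairs of indices. Leave the remaining indices fixed, and let $S_0$ be the sum of their functions $\mathcal D\Gamma_{ii}$. It satisfies (10) with $N=N_0$.

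Suppose $S_{b-1}$ depends only on earlier blocks and satisfies (10) with $N=N_{b-1}$. Let $R$ be the smallest dyadic number at least $n^{d\eta}\Delta(n/N)^{1/4}$. By (3) and $N>n\Delta^3$,
$$\max(N^{-1/3},n^{-1/4+2\eta})\le R\le1,\qquad\mathcal N(R)\le Nn^{-4d\eta}.$$
Apply Lemma B.2, rescaled, to $-S_{b-1}/N_b$. It gives $\psi$ with $\|\psi\|_{L^p}=\tilde O(n^{-(d-1)\eta})$ for every fixed $p$.

For each pair $(i,j)$ in block $b$, independently exchange the two partners with probability $\frac12+\Xi$, clipped to $[0,1]$, where
$$\Xi=(a_i+a_j')\,\psi(w_i,w_j').$$
The moment bounds make the effect of clipping negligible. The centering of $\psi$ gives $\mathbb E[\Xi\Gamma_{ii}]=\mathbb E[\Xi\Gamma_{jj}]=\mathbb E[\Xi\Gamma_{ji}]=0$, while
$$\mathbb E[\Xi\Gamma_{ij}]=(\cos t+\sin t)\,\mathbb E[\psi\,\sigma(g)].$$
This function vanishes at $t=0,\pi/2$, so $\mathcal D$ fixes it. The conditional mean of the block sum is therefore $-S_{b-1}$, up to an error of $\|\cdot\|_{\mathcal B}$-norm
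$$\tilde O(\sqrt NR^{3/2})=\tilde O\big(n^{3d\eta/2}\sqrt n\,\Delta^{3/2}\big).$$

Let $S_b$ be the block sum minus its conditional mean. It satisfies (10) with $N=N_b$, which continues the induction.

The total sum telescopes to $S_K$ plus $K$ such errors, and $\|S_K\|_\infty=\tilde O(\sqrt n\,\Delta^{3/2})$. Multiplying by $\sqrt{2/n}$ gives $B^*=\tilde O(n^{3d\eta/2}\Delta^{3/2})$ w.o.p. Since $\eta$ can be arbitrarily small, Theorem 3.1 follows. ∎

## C PROOF OF THEOREM 3.2

We work near the endpoint $t=0$, where no permutation can change the features much. Put
$$\tau=\log^{-7}n,\qquad r=\Delta n^{-3\eta},\qquad\delta=r^{3/2}n^{-\eta},\qquad\nu=n^{-\eta/(4d+12)},$$
$$\mathcal X=\{\lambda x:\ \tfrac12\le\lambda\le2,\ x_1=1,\ \|x\|_\infty\le1\}.$$

### C.1 Features Near an Endpoint

**Lemma C.1.** *(a) For each linear function $l$ and each $\epsilon>0$ there is $p>0$ such that, w.o.p., every hidden layer has at least $pn$ neurons with $\sup_{\mathcal X}|g_j(0,\cdot)-l|\le\epsilon$.*

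*(b) For each $p>0$ there is $c>0$ such that, w.o.p.,*
$$\sum_{j\in P}|g_j(t,x)-g_j(t,x')|^2\ge cn|x-x'|^2.$$
*This holds simultaneously for all $\Pi$, all $t\in[0,\tau]$, all sets $P$ of at least $pn$ neurons in one hidden layer, and all $x,x'\in\mathcal X$ with $|x-x'|\ge1/n$.*

**Proof.** Note that $\mathbb P(\omega\ge1/2)\ge3/(4\kappa_0^2)$.

(a) The claim is clear in layer one. Suppose a layer has linearly many neurons within $\epsilon/4$ of each of $l$ and $-l$. W.o.p. a fresh scale vector is at least $1/2$ on a constant fraction of both groups. Average the activations over these two subgroups and subtract. Since $\sigma(l)-\sigma(-l)=l$, this gives a vector $v$ with $|v|\le C$ and $|v\cdot(\omega\odot u)-l|\le\epsilon/2$ on $\mathcal X$.

The Gaussian field $\gamma\cdot(\omega\odot u)$ is bounded and $C$-Lipschitz in $L^2$. By Kolmogorov's criterion, it lies in a fixed compact subset of $C(\mathcal X)$ with probability at least $1/2$. Some ball of radius $\epsilon/2$ therefore has probability at least $c$. By Anderson's inequality, so does the centered ball. Shifting a symmetric set by $v$ reduces its Gaussian measure by a factor of at most $e^{|v|^2/2}$. Each new neuron is thus within $\epsilon$ of $l$ with probability bounded below. Chernoff's bound completes the induction.

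(b) First take $t=0$ and induct on the layer. Given the scales, $g_j(0,x)-g_j(0,x')$ is Gaussian, and w.o.p. its variance is at least $c|x-x'|^2$. This is immediate in layer one. In later layers, apply the induction hypothesis to the preceding neurons that are positive on $\mathcal X$ and have scale at least $1/2$. There are linearly many by (a).

For small $c'$, each increment is therefore below $c'|x-x'|$ in absolute value with probability at most $p/4$. By Chernoff's bound, at most $pn/2$ increments are that small. A net of pairs $(x,x')$ proves the claim at $t=0$.

It remains to show that, uniformly in $\Pi$ and $t\le\tau$,
$$n^{-1/2}\big|g^\ell(t,x)-g^\ell(t,x')-g^\ell(0,x)+g^\ell(0,x')\big|=o(|x-x'|).\tag{11}$$
If $|x-x'|\ge\sqrt\tau$, this follows from Lipschitz continuity in $t$. Otherwise the four vectors are within $C\sqrt{\tau n}$ of each other. Apply Lemma A.2(b) at $t=0$ and Markov's inequality, both with threshold $\tau^{1/3}$. The four vectors then have the same signs outside $C\tau^{1/3}n$ coordinates.

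On those coordinates, use (4) for the endpoint network. Applying $\sigma$ increases the error in (11) by at most $C\tau^{1/6}|x-x'|\log n=o(|x-x'|)$. Applying the next matrix multiplies it by at most $C$ and adds $C\tau|x-x'|$. Induction proves (11). ∎

### C.2 Independent Regions

Let $\mathcal Q=\{x\in\mathcal B:x_1=1\}$, and let $\mu$ be the uniform probability measure on $[0,\tau]\times\mathcal Q$. Fix an integer $M$, to be chosen later. Place small squares $D_1,\dots,D_M\subset[-1,1]^2$ around the vertices of a regular polygon, and set
$$\Omega_m=[0,\tau]\times\{x\in\mathcal Q:(x_2,x_3)\in D_m\}.$$
For small enough squares, there are linear functions $l_m$ with $4\le l_m\le5$ on $\Omega_m$ and $l_m\le-2$ on the other regions. Norms of functions below are taken in $L^2(\bigcup_m\Omega_m,\mu)$.

Fix $\Pi$. Call a neuron of layer $L-2$ *private to $m$* if it is regular and within $1/2$ of $l_m$ on $\mathcal X$ at $t=0$. Its preactivation lies in $[3,6]$ on $\Omega_m$ and is negative on the other regions. By Lemmas A.1 and C.1(a), w.o.p. every $\Pi$ and $m$ have linearly many private neurons.

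For a neuron $i$ of layer $L-1$, let $P_{im}$ consist of the neurons $j$ private to $m$ for which $\omega_{ij},\omega'_{ij}\ge1/2$. Given the lower layers, $\min_m|P_{im}|\ge cn$ fails with probability at most $e^{-cn}$, independently over $i$. The union bound in Lemma A.1 shows that, w.o.p., it fails for only $o(n)$ indices $i$ under every $\Pi$.

Consider indices $i$ with
$$\min_m|P_{im}|\ge cn,\qquad1\le|a_i|\le2,\qquad|a_i'|\le\log n.\tag{12}$$
Given the scales, write each $w_{ij}$ and $w'_{ij}$ with $j\in P_{im}$ as half a standard Gaussian plus an independent remainder. Collect these standard Gaussians in a vector $\xi_{im}$, and condition on everything else. On $\Omega_m$,
$$g_i=\bar g+\xi_{im}\cdot\phi,\qquad\phi=\tfrac12(\cos t\,u_P,\ \sin t\,u_P),$$
where $\bar g$ is fixed and $u_P$ is $u^{L-2}$ restricted to $P=P_{im}$. Define
$$X_{im}=(\cos t\,a_i+\sin t\,a_i')\,\sigma(g_i)\mathbf 1_{\Omega_m}.$$

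Let $\mathcal K_{im}$ be the event that, on $\Omega_m$, the function $g_i$ satisfies (4), is at least $1$ where $x_4=1$, and is at most $-1$ where $x_4=-1$. Private neurons vanish on the other regions, so $(X_{im},\mathcal K_{im})$ depends only on $\xi_{im}$. **These pairs are therefore conditionally independent over both $i$ and $m$.**

We need one property of $\phi$. Let $e,e'$ be the normalized all-ones vectors of its two halves. Then $\phi_0=e\cdot\phi\asymp1$, and $\tilde\phi=\phi/\phi_0$ satisfies
$$|z-z'|\le C\big(|\tilde\phi(z)-\tilde\phi(z')|+1/n\big)\qquad(z,z'\in\Omega_m).\tag{13}$$
Indeed, $e'\cdot\tilde\phi=\tan t$ controls $|t-t'|$. By Lipschitz continuity we may then take $t=t'$. With $\lambda=\phi_0(t,x)/\phi_0(t,x')\in[1/2,2]$, homogeneity gives
$$|u_P(t,x)-u_P(t,\lambda x')|\le C|\tilde\phi(t,x)-\tilde\phi(t,x')|.$$
Now use Lemma C.1(b) and the inequality $|x-x'|\le C|x-\lambda x'|$, which holds because $x_1=x_1'=1$.

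**Lemma C.2.** *Under this conditioning, every subspace $E$ of dimension at most $n^{1+7\eta}$ satisfies*
$$\mathbb P\big(\mathcal K_{im},\ \operatorname{dist}(X_{im},E)\le\delta\big)\le\nu.$$

**Proof.** Write $\xi_{im}=\xi=\xi_0e+\xi^\perp$ and
$$\tilde g_\xi=g_i/\phi_0=\bar g/\phi_0+\xi_0+\xi^\perp\cdot\tilde\phi.$$
On $\Omega_m$, the function $X_{im}$ equals $\sigma(\tilde g_\xi)$ times a fixed multiplier of absolute value $\asymp1$. Restrict $E$ to $\Omega_m$ and divide by this multiplier to obtain $E'$. Let $\mathfrak m$ be Lebesgue measure in $\xi_0$ times Gaussian measure in $\xi^\perp$. If the lemma fails, the set
$$\mathcal A=\{\xi:\ \mathcal K_{im}\text{ holds},\ |\xi_0|\le\log n,\ \operatorname{dist}(\sigma(\tilde g_\xi),E')\le C\delta\}$$
has $\mathfrak m(\mathcal A)\ge\nu$.

*Isolating the kink.* For $v_0,\dots,v_d\in[0,r]$, let $\mathcal A_v=\{\xi:\xi+v_je\in\mathcal A\text{ for all }j\}$. By Hölder's inequality, the average of $\mathfrak m(\mathcal A_v)$ over $v$ is at least $\nu^{d+1}/(3\log n)^d$. Tuples with two entries within $\ell_0=\nu^{d+3}r$ contribute $O(\nu^{d+3}\log n)$. Hence some $\ell_0$-separated tuple has $\mathfrak m(\mathcal A_v)\ge\nu^{d+2}$.

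Choose $b_0,\dots,b_d$ with $\max|b_j|=1$ and $\sum_jb_jv_j^k=0$ for $0\le k<d$. The function $H(s)=\sum_jb_j\sigma(s+v_j)$ is supported in $[-r,0]$, and
$$|\hat H(\lambda)|\le C\lambda^{-2}\min(1,|\lambda r|)^d.\tag{14}$$
Its slope jumps by one at some node. So $|H|\ge\ell_0/8$ on an interval of length $\ell_0/4$.

*A lower bound.* Let $\xi\in\mathcal A_v$. Along each segment in the $x_4$ direction, $\tilde g_\xi$ passes continuously from below $-c$ to above $c$. It also obeys (4) up to a constant factor. It therefore spends length at least $c\ell_0/\log n$ in the interval just found. Thus
$$\|H(\tilde g_\xi)\|^2\ge c\ell_0^3/\log n\ge2\nu^{3d+10}r^3.$$
The distance from $H(\tilde g_\xi)$ to $E'$ is at most $C\delta$, and $\delta^2=\nu^{8d+24}r^3$. Writing $P_{E'}$ for orthogonal projection, we get
$$\int\|P_{E'}H(\tilde g_\xi)\|^2\,d\mathfrak m\ge\nu^{4d+12}r^3=n^{-\eta}r^3.\tag{15}$$

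*An upper bound.* Let $f$ be a unit vector. Apply Plancherel's identity in $\xi_0$, average over $\xi^\perp$, and use Schur's test. This gives
$$\int\langle f,H(\tilde g_\xi)\rangle^2d\mathfrak m\le\int|\hat H(\lambda)|^2\sup_{z\in\Omega_m}\int_{\Omega_m}e^{-\lambda^2|\tilde\phi(z)-\tilde\phi(z')|^2/2}\,d\mu(z')\,d\lambda.$$
A ball of radius $D$ has $\mu$-measure at most
$$\frac{C}{\tau\mathcal N(D)}\le\frac{C\max(1,D/r)^d}{\tau\mathcal N(r)}.$$
By (13), the inner integral is therefore at most $C(1+|\lambda r|^{-d})/(\tau\mathcal N(r))$. By (14) and $d\ge4$, the whole expression is $\tilde O(r^3/\mathcal N(r))$.

Sum over an orthonormal basis of $E'$, and use $\mathcal N(r)\ge n^{1+12\eta}$ from (3). The left side of (15) is then $\tilde O(n^{-5\eta}r^3)$, a contradiction. ∎

### C.3 A Small-Ball Inequality

**Lemma C.3.** *Let $(X_i,\mathcal K_i)_{i\le K}$ be independent pairs, each consisting of a random vector in a separable Hilbert space and an event, with $n\le K\le Mn$. Suppose that $\|X_i\|\le n\delta$ on $\mathcal K_i$ and that each pair satisfies the conclusion of Lemma C.2. If $\dim E_0\le n$, then*
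$$\mathbb P\Big(\bigcap_i\mathcal K_i,\ \operatorname{dist}\Big(\sum_iX_i,E_0\Big)\le\frac{\delta\sqrt n}{\log n}\Big)\le n^{-c_*K}$$
*for $n\ge n_0(M,d,\eta)$. The constant $c_*>0$ depends only on $d$ and $\eta$.*

**Proof.** Rescale so that $\delta=1$, and put $J=\lceil1/\eta\rceil$. Say that $X$ has *level $j$* relative to $E$ if $n^{j\eta}<\operatorname{dist}(X,E)\le n^{(j+1)\eta}$, where $0\le j<J$.

*Removing large directions.* We construct $E_0\subset\dots\subset E_J$. Given $E_a$, consider for each $j$ the operator
$$\sum_i\mathbb E\big[P_{E_a^\perp}X_i\otimes P_{E_a^\perp}X_i\,;\ \mathcal K_i,\ X_i\text{ has level }j\text{ relative to }E_a\big].$$
Its trace is at most $Kn^{2(j+1)\eta}$. Form $E_{a+1}$ by adding its top $\lceil Kn^{6\eta}\rceil$ eigenvectors, for every $j$. On $E_{a+1}^\perp$, the operator then has norm at most $n^{2j\eta-4\eta}$. Also $\dim E_J\le n^{1+7\eta}$.

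The probability that at least $K/2$ indices satisfy both $\mathcal K_i$ and $\operatorname{dist}(X_i,E_J)\le1$ is at most $2^K\nu^{K/2}$. Outside this event, and on $\bigcap_i\mathcal K_i$, at least $K/2$ indices have a level relative to each of $E_0,\dots,E_J$. These levels are nonincreasing, so two consecutive ones agree.

Hence there are $a,j$ and a set $I$ of $k=\lceil K/(2J^2)\rceil$ indices that all satisfy
$$\mathcal A_i=\mathcal K_i\cap\{X_i\text{ has level }j\text{ relative to both }E_a\text{ and }E_{a+1}\}.$$
There are at most $J^22^K$ choices. Fix one, and condition on the other indices. The vectors $Y_i=n^{-j\eta}P_{E_{a+1}^\perp}X_i$ have norm greater than one on $\mathcal A_i$, and
$$\sum_{i\in I}\mathbb E[\langle f,Y_i\rangle^2;\mathcal A_i]\le n^{-4\eta}\|f\|^2.\tag{16}$$
It suffices to bound, for fixed $y$, the probability of $\bigcap_I\mathcal A_i$ together with $\|\sum_IY_i-y\|\le\sqrt n/\Lambda$, where $\Lambda=\log n$.

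*The Fourier bound.* Let $G$ be a standard Gaussian vector in a finite-dimensional subspace, and put $\varphi_i(G)=\mathbb E[e^{\mathrm i\Lambda\langle G,Y_i\rangle};\mathcal A_i]$. We have
$$\mathbf 1_{\|V\|\le\sqrt n/\Lambda}\le e^{n/2}\,\mathbb E_Ge^{\mathrm i\Lambda\langle G,V\rangle}.$$
The probability in question is therefore at most $e^{n/2}\mathbb E_G\prod_I|\varphi_i(G)|$.

As the subspace increases to the whole space, $\mathbb E_G|\varphi_i|^2$ tends to $\mathbb E[e^{-\Lambda^2\|Y_i-Y_i'\|^2/2};\mathcal A_i\cap\mathcal A_i']$, where primes denote an independent copy. On $\mathcal A_i'$, the inequality $\|Y_i-Y_i'\|\le1/2$ forces $\langle Y_i,Y_i'/\|Y_i'\|\rangle\ge1/2$. By (16), this contributes at most $4n^{-4\eta}$. We can thus choose the subspace so that $\mathbb E_G|\varphi_i|^2\le5n^{-4\eta}$ for all $i\in I$.

The function $\Psi=(\sum_I|\varphi_i|^2)^{1/2}$ has mean at most $\sqrt{5k}\,n^{-2\eta}$. It is $\Lambda n^{-2\eta}$-Lipschitz by (16). Gaussian concentration gives
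$$\mathbb P_G(\Psi>\sqrt k\,n^{-\eta})\le\exp\big(-kn^{2\eta}/(8\Lambda^2)\big).$$
When $\Psi\le\sqrt k\,n^{-\eta}$, the arithmetic–geometric mean inequality gives $\prod_I|\varphi_i|\le n^{-\eta k}$. The total probability is at most
$$2^K\nu^{K/2}+2J^22^Ke^{n/2}n^{-\eta k},$$
which has the claimed form. ∎

### C.4 Union Bound over All Permutations

*The endpoint functions.* Partition $\mathcal Q$ into cells of diameter at most $r'=rn^{-\eta}$, and let $V$ be the space of piecewise affine functions on this partition. By (3),
$$\dim V=O(r'\mathcal N(r'))=O(\Delta n^{1+4d\eta})=o(n).$$
Apply Lemma A.2(c) to $u^{L-1}$ at $t=0,\pi/2$, and then Markov's inequality over the output weights. With probability $1-o(1)$, both $f_\theta$ and $f_{\theta'}$ lie within $\tilde O(r'^{3/2})=o(\delta/\log n)$ of $V$ in $L^2(\mu)$.

*Many usable neurons.* Apply Lemma C.1(a) with $l=2x_4$ and $\epsilon=1/2$. Since the output weights are independent of the hidden layers, w.o.p. at least $2p_0n$ last-layer neurons are within $1/2$ of $2x_4$ at $t=0$ and have $1\le|a_i|\le2$. **The constant $p_0>0$ does not depend on $M$.** For every $\Pi$, all but $o(n)$ of these neurons are regular and satisfy (12). Regularity then implies $\mathcal K_{im}$ for every $m$.

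Let $\mathcal G$ be the intersection of these events and the earlier w.o.p. events. It does not depend on $\Pi$, and $\mathbb P(\mathcal G)\to1$.

*A fixed permutation.* Fix $\Pi$ and a set $I$ of $\lceil p_0n\rceil$ last-layer indices. Condition as in C.2, leaving only $(\xi_{im})_{i\in I,\,m\le M}$ random. On $\mathcal G$, some such $I$ consists of usable neurons, so we need only consider conditionings for which (12) and (13) hold on $I$.

Let $E_0$ be spanned by $\beta_0V$, $\beta_1V$ and the total contribution to $F$ of the neurons outside $I$. Then $\dim E_0\le n$. On $\mathcal G$, the inequality $\|\mathcal DF\|_{\mathcal B}\le\delta/\log n$ implies
$$\operatorname{dist}\Big(\sum_{i\in I,\,m\le M}X_{im},\ E_0\Big)\le\frac{\delta\sqrt n}{\log n}.$$
On $\mathcal K_{im}$ we have $\|X_{im}\|\le3\log n\le n\delta$, so Lemma C.3 applies with $K=M|I|$ once $M\ge1/p_0$. Summing over $I$ gives
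$$\mathbb P\big(\mathcal G,\ \|\mathcal DF\|_{\mathcal B}\le\delta/\log n\big)\le2^nn^{-c_*p_0Mn}.$$

Choose $M$ so that also $c_*p_0M\ge L$. The sum over all $(n!)^{L-1}$ permutations is at most $2^nn^{-n}$. With probability tending to one,
$$B^*\ge c\,\delta/\log n\ge n^{-6\eta}\Delta^{3/2}.$$
Since $\eta$ can be arbitrarily small, Theorem 3.2 follows. ∎
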